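# Optimal Distortion When Only Some Voters Are Public-Spirited

Claude

*Autonomous unpublished manuscript*

A public-spirited voter ranks alternatives by a weighted average of her own utility and the average utility of all voters. Flanigan, Procaccia and Wang showed that constant distortion is achievable when all voters, or a clear majority, behave this way. We show that with randomization, any constant fraction is enough. If an unidentified $\alpha$-fraction of voters put weight at least $\gamma$ on the average utility, then an anonymous rule that knows only $\alpha$ has distortion at most $\frac1\alpha+\frac{2(1-\gamma)}{\gamma\alpha^2}$, however the others vote. When $1/\alpha$ is an integer, no anonymous rule has a better guarantee in large elections. Our main theorem determines the optimal distortion of anonymous randomized rules, within a factor of 16, for every vector of public-spirit levels and every number of voters and alternatives. We also characterize the cost of not knowing the distribution of these levels, and find the fraction of public-spirited voters that deterministic shortlists need. Finally, we prove that raising any voter's public spirit never increases the worst-case distortion of any rule, which settles an open problem.

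# 1 INTRODUCTION

Suppose a large city must choose one of many proposals. A quarter of its residents give their own utility and the city's average utility equal weight. The other three quarters may be selfish, strategic or malicious. Ballots are secret, so nobody knows which rankings came from which group. How much of the best possible welfare can the city guarantee?

This is a question about *distortion* [Procaccia and Rosenschein, 2006], the worst-case ratio between the optimal welfare and the welfare of the outcome. Flanigan, Procaccia and Wang [2023], henceforth FPW, showed that public spirit can make distortion constant without any restriction on voters' nonnegative utilities. They proposed cultivating it through democratic deliberation.

Their main bounds depend on $\gamma_{min}$, the level of the *least* public-spirited voter, and their robust bounds need a public-spirited majority. Neither helps our city. Indeed, any rule that obeys a majority can be made to choose a worthless proposal there. Yet deliberation will reach only part of an electorate, and will affect those it reaches unequally. We therefore ask:

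> *Given an arbitrary distribution of public spirit, what is the best distortion that a voting rule can guarantee?*

We answer this question for anonymous randomized rules, up to a constant factor in general and exactly in several cases. For the city above, as the numbers of residents and proposals grow, the answer is exactly 36.

## 1.1 Results and Contributions

We abbreviate public spirit as *PS*. Section 2 gives the model, in which voter $i$ has PS level $\gamma_i$ and *odds* $\lambda_i=\gamma_i/(1-\gamma_i)$.

**Section 3: Optimal distortion for every PS-vector.** For independent, uniformly random voters $i$ and $j$, define
$$D(\boldsymbol\gamma)=\inf_{T>0}\ \frac{2+\mathbb E\min\{\lambda_i,T\}}{\mathbb E\min\{\lambda_i,\lambda_j,T\}}.\tag{1}$$
With $n$ voters and $m$ alternatives, the optimal distortion of anonymous randomized rules is $\Theta(\min\{n,m,D(\boldsymbol\gamma)\})$. The minimum over all voters is thus replaced by the expected minimum over *two random voters*. In large elections, $D$ is the exact optimum when a $1/K$ fraction of voters, for an integer $K$, share one PS level and the rest have none. The theorem also shows that an *average* PS level of $\bar\gamma$ suffices for distortion $3/\bar\gamma^2$.

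**Section 4: PS-monotonicity.** FPW asked whether the worst-case distortion of every rule is nonincreasing in each $\gamma_i$. They proved this for $m\le3$, and for Copeland and Plurality. We prove it for all rules and all $m$.

**Section 5: Robustness.** The upper bound $D$ holds even if voters without public spirit cast arbitrary ballots. A single anonymous rule that knows nothing about $\boldsymbol\gamma$ can achieve $O(D\log^{1+\epsilon}(2D))$, but none can achieve $O(D\log(2D))$. For anonymous deterministic rules that return a shortlist of $k$ alternatives, the threshold for bounded distortion is a public-spirited fraction of $1/(k+1)$. At margin $\epsilon$ above it, the optimal distortion in large elections is $\Theta(1/\epsilon)$, for fixed $k$ and a fixed PS level in $(0,1)$.

**Appendix A: Positional scoring rules.** For a fixed uniform PS level in $(0,1)$, FPW placed the best distortion of a positional scoring rule between $\Omega(\sqrt m)$ and $O(m^{2/3})$. We show that it is $\Theta(\sqrt m)$.

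## 1.2 Related Work

**Distortion under public spirit.** FPW bound the distortion of Copeland by $(2/\gamma_{min}-1)^2$. They also bound it by $O(1/(\gamma\epsilon)^2)$ when a $1/2+\epsilon$ fraction of voters have level $\gamma$. Bedaywi et al. [2025] extend the model to participatory budgeting and give tight single-winner bounds in terms of $\gamma_{min}$, including $\Theta(\min\{m,1/\gamma_{min}\})$ for randomized rules. The proportionally fair rule of Ebadian et al. [2022] can be applied to a public-spirited minority, but its guarantee carries a factor of $\log m$.

**Lotteries from games.** Our rules generalize maximal lotteries [Fishburn, 1984] and are relatives of stable lotteries [Cheng et al., 2020]. Lemma 3.3 uses the activation functions of Charikar et al. [2025], whose Lemma 1 essentially contains the case of 0/1 weights. Its fixed-point step is that of Cai et al. [2026, Thm. 4]. Khalaf et al. [2026] study lotteries that are robust to reweighting voters, as ours are, for AI evaluation. Conditioning a lottery on a level set, as in Proposition 3.4, follows the analysis of metric distortion by Charikar et al. [2024]. Lemma 3.2 plays the role that biased metrics [Charikar and Ramakrishnan, 2022] play there.

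**Shortlists.** Returning a list when most inputs are untrustworthy is the idea of list-decodable learning [Charikar et al., 2017]. Our shortlist rule combines approximately stable committees [Jiang et al., 2020] with a version of expanding approvals [Aziz and Lee, 2020].

# 2 MODEL

## 2.1 Voters

There are $n$ voters and $m$ alternatives. A nonzero matrix $U$ gives voter $i$ a utility $u_i(a)\ge0$ for alternative $a$. We write $\mathbb E_i$ for the average over voters. The *welfare* of $a$ is $w(a)=\mathbb E_i u_i(a)$, and $a^*$ is an alternative of maximum welfare. We scale $U$ so that $w(a^*)=1$.

Given a *PS-vector* $\boldsymbol\gamma\in[0,1]^n$, voter $i$ values $a$ at
$$v_i(a)=(1-\gamma_i)u_i(a)+\gamma_iw(a).$$
Her odds are $\lambda_i=\gamma_i/(1-\gamma_i)\in[0,\infty]$, with the convention $\infty\cdot0=0$. For a single level $\gamma$ we write $\lambda=\gamma/(1-\gamma)$.

A *profile* $\boldsymbol\pi$ consists of a strict ranking $\succ_i$ for each voter, and $\succeq_i$ allows equality. The profile is *consistent* with $(\boldsymbol\gamma,U)$ if $a\succ_i b$ implies $v_i(a)\ge v_i(b)$. As in FPW, ties may be broken in any way.

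## 2.2 Voting Rules and Distortion

A rule $f$ maps each profile to a lottery $q$ over alternatives, whose welfare is $w(q)=\sum_aq(a)w(a)$. The distortion $\mathrm{dist}(f,\boldsymbol\gamma)$ is the supremum of $1/w(f(\boldsymbol\pi))$ over all $U$ and all consistent $\boldsymbol\pi$.

A rule is *anonymous* if it depends only on the multiset of ballots. Let $\mathrm{opt}(\boldsymbol\gamma,m)$ be the infimum of $\mathrm{dist}(f,\boldsymbol\gamma)$ over anonymous rules. Such a rule may be tailored to the distribution of PS levels, but it cannot tell who cast which ballot.

To describe *large elections*, let $\mathrm{opt}_\infty(\boldsymbol\gamma)$ be the supremum of $\mathrm{opt}(\boldsymbol\gamma',m)$ over all $m$ and all $\boldsymbol\gamma'$ obtained by copying every voter the same number of times. Copying does not change $D$. Note that $D\ge1$, and set $D(\mathbf 0)=\infty$.

# 3 OPTIMAL DISTORTION FOR EVERY PS-VECTOR

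**Theorem 3.1.**

(a) *For all $n$, $m$ and $\boldsymbol\gamma\in[0,1]^n$,*
$$\tfrac1{16}\min\{n,m,D(\boldsymbol\gamma)\}\ \le\ \mathrm{opt}(\boldsymbol\gamma,m)\ \le\ \min\{n,m,D(\boldsymbol\gamma)\}.$$

(b) *For all nonzero $\boldsymbol\gamma\in[0,1)^n$,*
$$\frac{2}{\mathbb E\min\{\lambda_i,\lambda_j\}}\ \le\ \mathrm{opt}_\infty(\boldsymbol\gamma)\ \le\ \frac{2+\mathbb E\lambda_i}{\mathbb E\min\{\lambda_i,\lambda_j\}}.$$

(c) *If $1/\alpha$ is an integer, an $\alpha$-fraction of voters have level $\gamma\in(0,1]$, and the rest have level $0$, then*
$$\mathrm{opt}_\infty(\boldsymbol\gamma)=D(\boldsymbol\gamma)=\frac1\alpha+\frac{2(1-\gamma)}{\gamma\alpha^2}.$$

The bounds in (b) agree asymptotically as $\mathbb E\lambda_i\to0$. The upper one equals
$$\Big(1+\frac2{\mathbb E\lambda_i}\Big)\cdot\frac1{1-\mathrm{Gini}(\boldsymbol\lambda)},\qquad\text{where }\ \mathrm{Gini}(\boldsymbol\lambda)=\frac{\mathbb E|\lambda_i-\lambda_j|}{2\,\mathbb E\lambda_i}.$$
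By (c), the first factor is the optimum for a uniform electorate with the same mean odds. The second accounts for how unevenly public spirit is spread.

We prove two lemmas in Section 3.1, the upper bounds in Section 3.2, and the lower bounds in Section 3.3.

## 3.1 Key Lemmas

The first lemma describes how low the welfares of the alternatives can be, given the ballots. For $z\in[0,1]^m$, let
$$\hat z_i(c)=\max\{z(c'):c\succeq_ic'\}.$$
A *witness* for $(\boldsymbol\pi,\boldsymbol\gamma)$ consists of an alternative $b$, a vector $\beta\in\mathbb R^n_{\ge0}$ with $\mathbb E_i\beta_i=1$, and a vector $z\in[0,1]^m$, such that
$$z(c)\ \ge\ \mathbb E_i\Big[\beta_i\mathbf 1\{c\succeq_ib\}+\lambda_i\big(\hat z_i(c)-z(c)\big)\Big]\quad\text{whenever }z(c)<1.\tag{2}$$

**Lemma 3.2.**

(i) *If $\boldsymbol\pi$ is consistent with $(\boldsymbol\gamma,U)$, then $b=a^*$, $\beta_i=u_i(a^*)$ and $z=w$ form a witness.*

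(ii) *If $(b,\beta,z)$ is a witness, then there is a $U$ such that $\boldsymbol\pi$ is consistent with $(\boldsymbol\gamma,U)$, $w(b)=1$, and $w\le z$.*

*Proof.* (i) Fix $c$ with $w(c)<1$. It suffices to show that $u_i(c)$ is at least voter $i$'s term in (2).

If $\gamma_i<1$ and $c\succeq_ic'$, dividing $v_i(c)\ge v_i(c')$ by $1-\gamma_i$ gives
$$u_i(c)\ge u_i(c')+\lambda_i\big(w(c')-w(c)\big).$$
Take $c'=a^*$ if $c\succeq_ia^*$, and otherwise take a $c'$ attaining $\hat w_i(c)$. If $\gamma_i=1$, then $i$ ranks by welfare. Thus $a^*\succ_ic$ and $\hat w_i(c)=w(c)$, and her term is zero.

(ii) First suppose that all odds are finite. Define
$$\Phi(y)(c)=\frac{\mathbb E_i\big[\beta_i\mathbf 1\{c\succeq_ib\}+\lambda_i\hat y_i(c)\big]}{1+\mathbb E_i\lambda_i}.$$
This is a continuous, monotone map from $[0,1]^m$ to itself, and (2) gives $\Phi(z)\le z$. Its iterates from $z$ therefore decrease to a fixed point $w\le z$. Set
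$$u_i(c)=\beta_i\mathbf 1\{c\succeq_ib\}+\lambda_i\big(\hat w_i(c)-w(c)\big)\ \ge0.$$
The fixed-point equation says that $\mathbb E_iu_i(c)=w(c)$, so $w$ is the welfare vector of $U$. Also $w(b)\ge\mathbb E_i\beta_i=1$, so $w(b)=1$. Finally,
$$v_i(c)=(1-\gamma_i)\big(\beta_i\mathbf 1\{c\succeq_ib\}+\lambda_i\hat w_i(c)\big),$$
which is nonincreasing as $c$ moves down $i$'s ranking.

In general, $(b,\beta,z)$ remains a witness when each $\lambda_i$ is replaced by $\min\{\lambda_i,T\}$. The resulting matrices have entries in $[0,n]$, so they have a limit point as $T\to\infty$. All the required properties survive this limit. ∎

The proof of (i) shows that for every voter $i$ and alternative $c$,
$$u_i(c)\ \ge\ \lambda_i\big(\hat w_i(c)-w(c)\big).\tag{3}$$
When $w(c)=1$, the right side is zero.

The second lemma supplies a lottery that competes with every alternative, wherever the public-spirited ballots are. Given a lottery $q$, let
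$$r_i(b)=q(\{c:c\succ_ib\})+\tfrac12q(b).$$

**Lemma 3.3.** *For every profile and every $\mu\in\mathbb R^n_{\ge0}$, there is a lottery $q$ such that, for all alternatives $b$ and all permutations $\tau$ of the voters,*
$$\mathbb E_i\big[\mu_{\tau(i)}r_i(b)\big]\ \ge\ \tfrac12\,\mathbb E\min\{\mu_i,\mu_j\}.\tag{4}$$

*Proof.* Let $\ell(y)$ be the $j$-th largest entry of $\mu$ for $y\in(\frac{j-1}n,\frac jn]$. Then $g(x)=\int_x^1\ell$ is convex. For $\xi$ uniform on $[0,1]$, put
$$R_i(b)=q(\{c:c\succ_ib\})+\xi q(b),\qquad P(b,q)=\mathbb E_{i,\xi}\,g(R_i(b)).$$
Since $P$ is continuous in $q$, Kakutani's theorem gives a lottery $q$ supported on the maximizers of $P(\cdot,q)$. When $b$ is drawn from $q$, each $R_i(b)$ is uniform on $[0,1]$. Hence $P(b,q)\le\int_0^1g$ for every $b$.

Fix $b$ and $\tau$. Match the voters to the $n$ intervals so that $\ell=\mu_{\tau(i)}$ on voter $i$'s interval, and let $Y_i$ be uniform on that interval. By convexity,
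$$\mu_{\tau(i)}R_i(b)\ \ge\ \mu_{\tau(i)}Y_i+g(Y_i)-g(R_i(b)).$$
For a random voter, $Y_i$ is uniform on $[0,1]$. Taking expectations gives $\mathbb E_i[\mu_{\tau(i)}r_i(b)]\ge\int_0^1y\,\ell(y)\,dy$. This integral is the right side of (4), because $\min\{\mu_i,\mu_j\}$ is distributed as $\ell$ at the larger of two independent uniform points. ∎

## 3.2 Upper Bounds

Let $f_\mu$ be the rule that returns the lexicographically first lottery satisfying (4). It is anonymous. The constraints are linear in $q$, and a violated one can be found by sorting the $r_i(b)$ for each $b$. So for rational $\mu$ the rule runs in polynomial time.

To turn (4) into a welfare guarantee, we apply it within each level set of $w$.

**Proposition 3.4.** *Let $\boldsymbol\pi$ be consistent with $(\boldsymbol\gamma,U)$, and let $\kappa_i\in[0,\lambda_i]$ be finite. If a lottery $q$ satisfies $\mathbb E_i[\kappa_ir_i(b)]\ge G$ for all $b$, then $w(q)\ge2G/(2+\mathbb E_i\kappa_i)$.*

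*Proof.* For $t\in[0,1)$, define
$$S_t=\{c:w(c)>t\},\qquad y_i(t)=q(\{c:w(c)\le t<\hat w_i(c)\}).$$
Draw $b$ from $q$ conditioned on $S_t$, or take $b=a^*$ if $q(S_t)=0$. The alternatives in $S_t$ contribute $q(S_t)/2$ to $r_i(b)$ in expectation. Those outside $S_t$ contribute at most $y_i(t)$. Therefore
$$G\le\mathbb E_i[\kappa_iy_i(t)]+\tfrac12q(S_t)\,\mathbb E_i\kappa_i.$$
Now integrate over $t$. We have $\int_0^1q(S_t)\,dt=w(q)$, and by (3),
$$\int_0^1\mathbb E_i[\kappa_iy_i(t)]\,dt=\sum_cq(c)\,\mathbb E_i\big[\kappa_i(\hat w_i(c)-w(c))\big]\le w(q).$$
Thus $G\le w(q)(1+\frac12\mathbb E_i\kappa_i)$. ∎

*Proof of the upper bounds in Theorem 3.1.* Take $\mu_i=\kappa_i=\min\{\lambda_i,T\}$. By Lemma 3.3 and Proposition 3.4, the distortion of $f_\mu$ is at most the ratio in (1). Hence $\mathrm{opt}(\boldsymbol\gamma,m)\le D$. Letting $T\to\infty$ gives the upper bound in (b). In (c) the ratio in (1) is nonincreasing in $T$, which gives the stated value of $D$.

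The uniform lottery has distortion at most $m$. By Lemma 3.2(i), voter $i$'s top choice has welfare at least $u_i(a^*)/n$. So choosing a random voter's top choice has distortion at most $n$. ∎

One number is often all that the rule needs to know. For $\alpha\in(0,1]$, let $f_\alpha$ be $f_\mu$ for the vector $\mu=(1,\dots,1,x,0,\dots,0)\in[0,1]^n$ with mean $\alpha$. The permutations of $\mu$ are the vertices of $\{\kappa\in[0,1]^n:\mathbb E_i\kappa_i=\alpha\}$, and $\min\{\mu_i,\mu_j\}\ge\mu_i\mu_j$. So the lottery of $f_\alpha$ satisfies
$$\mathbb E_i[\kappa_ir_i(b)]\ge\alpha^2/2\quad\text{for all $b$ and all }\kappa\in[0,1]^n\text{ with mean }\alpha.\tag{5}$$

**Corollary 3.5.**

(i) *If at least $\alpha n$ voters have $\gamma_i\ge\gamma>0$, then $\mathrm{dist}(f_\alpha,\boldsymbol\gamma)\le\frac1\alpha+\frac{2(1-\gamma)}{\gamma\alpha^2}$.*

(ii) *If $\mathbb E_i\gamma_i\ge\alpha$, then $\mathrm{dist}(f_\alpha,\boldsymbol\gamma)\le\frac1\alpha+\frac2{\alpha^2}$.*

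*Proof.* For (i), let $\kappa$ be the indicator of those voters, scaled down to mean $\alpha$. Apply Proposition 3.4 with weights $\lambda\kappa$ and $G=\lambda\alpha^2/2$. If $\gamma=1$, use arbitrarily large finite $\lambda$. For (ii), use the weights $\boldsymbol\gamma$ scaled down to mean $\alpha$, noting that $\gamma_i\le\lambda_i$. ∎

The exponent 2 in (ii) is optimal, by Theorem 3.1(c) with $\gamma=1/2$.

## 3.3 Lower Bounds

All three lower bounds use the following *tree profile*. Let $k=2^d\le\min\{n,m\}$. Name $k$ of the alternatives $0,\dots,k-1$, and put any extra alternatives at the bottom of every ballot. A ballot of *type* $x\in\{0,\dots,k-1\}$ lists the named alternatives $c$ in increasing order of $x\oplus c$, where $\oplus$ is bitwise exclusive or. Each type is used $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ times.

An anonymous rule returns the same lottery however these ballots are assigned to voters. Given a *target* $b\in\{0,\dots,k-1\}$, we assign the ballots that rank $b$ highest to the most public-spirited voters. That is, writing $p_i=x_i\oplus b$ for the number of alternatives that $i$ ranks above $b$, we ensure that $\lambda_i>\lambda_j$ implies $p_i\le p_j$. Let $\mathrm{bit}_j(p)$ be the binary digit of $p$ with place value $2^j$.

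**Lemma 3.6.** *Suppose that $\rho_0\ge\dots\ge\rho_{d-1}$, and that $\rho_j\ge\mathbb E_i[\lambda_i\,\mathrm{bit}_j(p_i)]$ for every $j$ and every target. Then, reading $\infty/\infty$ as $1$,*
$$\frac1{\mathrm{opt}(\boldsymbol\gamma,m)}\ \le\ \frac1k+\sum_{j=0}^{d-1}\frac{2^j}k\cdot\frac{\rho_j}{1+\rho_j}.$$

*Proof.* Fix a target $b$. Set $z(b)=1$, and set $z=0$ on the extra alternatives. If $2^j\le c\oplus b<2^{j+1}$, set $z(c)=z_j:=\rho_j/(1+\rho_j)$. Let $\beta$ be supported on voters who rank $b$ first, so that its term in (2) vanishes for $c\ne b$.

We check that $(b,\beta,z)$ is a witness. For an extra alternative, both sides of (2) are zero. Now let $2^j\le c\oplus b<2^{j+1}$ and $z_j<1$. Consider a voter with $\mathrm{bit}_j(p_i)=0$ and any $c'$ with $c'\oplus b<2^j$. The numbers $x_i\oplus c'$ and $x_i\oplus c$ agree above bit $j$, and at bit $j$ they are $0$ and $1$ respectively. So $c'\succ_ic$. Since the $z_j$ are nonincreasing, it follows that $\hat z_i(c)=z_j$, and this voter contributes nothing to (2). The other voters contribute at most $\rho_j(1-z_j)=z_j$, as required.

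By Lemma 3.2(ii), there are consistent utilities under which the rule's lottery has welfare at most $\sum_cq(c)z(c)$. Average this over the $k$ targets. Each named alternative is the target once, and satisfies $2^j\le c\oplus b<2^{j+1}$ for exactly $2^j$ targets. ∎

Let $F(t)$ be the fraction of voters with $\lambda_i>t$. The ratio in (1) equals $(2+\int_0^TF)/\int_0^TF^2$.

*Proof of the lower bound in Theorem 3.1(a).* Let $N=\min\{n,m,D\}$. We may assume $N>16$. Choose a power of two $k\in(N/8,N/4]$.

For all $T$, we have $N\int_0^TF^2\le2+\int_0^TF$. On the initial interval $I=\{t\ge0:F(t)\ge2/N\}$, we have $F\le NF^2/2$. Together these give $\int_IF^2\le4/N$.

Each type is used at least $n/(2k)$ times. So the voters with $p_i<2^j$ form a fraction of at least $a_j=2^j/(2k)$. They are the most public-spirited voters, and they have $\mathrm{bit}_j(p_i)=0$. We may therefore take $\rho_j=\int_0^\infty(F(t)-a_j)_+\,dt$ in Lemma 3.6. For every value of $F$,
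$$\sum_j\frac{2^j}k(F-a_j)_+\ \le\ 4\sum_j\int_{a_j/2}^{a_j}(F-y)_+\,dy\ \le\ 2F^2.$$
The left side vanishes outside $I$, since $a_0\ge2/N$. Hence $1/\mathrm{opt}(\boldsymbol\gamma,m)\le1/k+2\int_IF^2\le16/N$. ∎

*Proof of the lower bound in Theorem 3.1(b).* Take $m=k$, and copy the voters so that $k$ divides $n$. Arrange them on $[0,1)$ in decreasing order of odds, so that the voter at $y$ has $p_i=\lfloor ky\rfloor$. Then
$$\rho_j:=\mathbb E_i[\lambda_i\,\mathrm{bit}_j(p_i)]=\int_0^\infty\phi_j(F(t))\,dt,\qquad\phi_j(x)=\int_0^x\mathrm{bit}_j(\lfloor ky\rfloor)\,dy.$$
Direct integration gives $\phi_j(x)=(x-\Delta_j(x))/2$, where $\Delta_j(x)$ is the distance from $x$ to the nearest multiple of $2^{j+1}/k$. This distance is nondecreasing in $j$, so the $\rho_j$ are nonincreasing. Moreover,
$$\sum_j\frac{2^j}k\phi_j(x)=\int_0^x\frac{\lfloor ky\rfloor}k\,dy\le\frac{x^2}2.$$
Lemma 3.6 gives $1/\mathrm{opt}_\infty\le1/k+\frac12\int_0^\infty F^2$. The integral equals $\mathbb E\min\{\lambda_i,\lambda_j\}$. Let $k\to\infty$. ∎

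*Proof of the lower bound in Theorem 3.1(c).* After copying voters, split the ballots into $1/\alpha$ equal groups, each of size divisible by $k$. Each group has its own block of $k$ alternatives, which it ranks first according to the tree profile.

Given a target $b$, assign the ballots of $b$'s group to the public-spirited voters. Exactly half of them have $\mathrm{bit}_j(p_i)=1$, for each $j$. Define $\beta$, and $z$ on $b$'s block, as in Lemma 3.6 with $\rho_j=\alpha\lambda/2$. Set $z=0$ on the other blocks. Only $b$'s group contributes to (2), and it treats the other blocks as extra alternatives, so the same check shows that this is a witness. Averaging over the $k/\alpha$ targets gives
$$\frac1{\mathrm{opt}_\infty}\le\alpha\Big(\frac1k+\frac{\alpha\lambda}{2+\alpha\lambda}\Big).$$
Let $k\to\infty$. ∎

# 4 PS-MONOTONICITY

FPW call a rule *nonuniform PS-monotonic* if $\boldsymbol\gamma'\ge\boldsymbol\gamma$ implies $\mathrm{dist}(f,\boldsymbol\gamma')\le\mathrm{dist}(f,\boldsymbol\gamma)$. Their proof for $m\le3$ moves utility between voters while preserving every alternative's welfare. Lemma 3.2 preserves the optimal welfare and lets the others fall, which is enough.

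**Theorem 4.1.** *For every $n$ and $m$, every deterministic or randomized rule, anonymous or not, is nonuniform PS-monotonic.*

*Proof.* Let $\boldsymbol\pi$ be consistent with $(\boldsymbol\gamma',U')$, and let $w'$ be the welfare vector of $U'$. Lemma 3.2(i) gives a witness for $(\boldsymbol\pi,\boldsymbol\gamma')$ with $z=w'$. The right side of (2) is nondecreasing in each $\lambda_i$, so this is also a witness for $(\boldsymbol\pi,\boldsymbol\gamma)$. By Lemma 3.2(ii), $\boldsymbol\pi$ is consistent with some $(\boldsymbol\gamma,U)$ that has optimal welfare $1$ and $w\le w'$. Thus $w(f(\boldsymbol\pi))\le w'(f(\boldsymbol\pi))$. ∎

# 5 ROBUSTNESS OF THE BOUNDS

Section 3 assumes that all voters follow the model, that the rule knows something about $\boldsymbol\gamma$, and that it may randomize. We relax these assumptions in turn.

## 5.1 Robustness to Arbitrary Ballots

Proposition 3.4 uses consistency only through (3). If we set $\lambda_i=0$ for a voter, then (3) says only that $u_i(c)\ge0$, which holds whatever her ballot is.

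**Corollary 5.1.** *The upper bound $D(\boldsymbol\gamma)$ and Corollary 3.5 hold even if the voters with $\gamma_i=0$ cast arbitrary ballots. They may collude, and they may know all utilities and all other ballots. Their true utilities still count toward welfare.*

Since the lower bounds use only sincere voters, an adversarial majority costs no more than a selfish one in the setting of Theorem 3.1(c).

## 5.2 Robustness to an Unknown PS-Vector

A rule that does not know how many voters are public-spirited can mix over guesses. The next theorem shows that this is optimal. We write $D$ for $D(\boldsymbol\gamma)$.

**Theorem 5.2.** *Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

(i) *There are a constant $C$ and an anonymous rule $f$, defined for all $n$ and $m$, such that $\mathrm{dist}(f,\boldsymbol\gamma)\le C\,D\,\psi(D)$ for all $\boldsymbol\gamma\neq\mathbf 0$.*

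(ii) $\sum_{j\ge0}1/\psi(2^j)<\infty$.

*Proof that (ii) implies (i).* For $j\ge0$, let $\alpha_j=2^{-j}$. Run $f_{\alpha_j}$ with probability $c_0/\psi(2^{\max\{j-2,0\}})$, where $c_0>0$ is a normalizing constant. Let $\ell_j$ be the $\lceil\alpha_jn\rceil$-th largest of the odds. By Corollary 3.5(i), $f_{\alpha_j}$ has welfare at least $\frac13\min\{\alpha_j,\alpha_j^2\ell_j\}$.

By (1), some $T$ satisfies $2+\int_0^TF<2D\int_0^TF^2$. Wherever $F\le1/(2D)$, we have $2DF^2\le F$. Hence
$$\int_{\{F>1/(2D)\}}F^2>\frac1D.$$
For $t$ in this set, choose $j$ with $\alpha_j\le F(t)<2\alpha_j$. Then $t<\ell_j$, and $j$ lies in $J=\{j:2^j<4D\}$. It follows that $\sum_{j\in J}\alpha_j^2\ell_j>1/(4D)$. Every $j\in J$ also has $\alpha_j>1/(4D)$, so
$$\sum_{j\in J}\min\{\alpha_j,\alpha_j^2\ell_j\}>\frac1{4D}.$$
Each $j\in J$ is used with probability at least $c_0/\psi(D)$. The distortion is therefore at most $12D\psi(D)/c_0$.

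*Proof that (i) implies (ii).* We use voter groups at many scales, in the spirit of the proportional fairness lower bound of Ebadian et al. [2022].

Take a complete binary tree of depth $d$. Each non-root node owns $M=2^{3d+2}$ alternatives. There are $n=2m$ voters. For each alternative, one *special* voter ranks it first. The other $m$ voters are divided equally among the leaves. A voter at a leaf ranks that leaf's alternatives first, then its parent's, and so on up to depth 1, followed by everything else. Let $q$ be the lottery of $f$, and let $x_h$ be its total probability at depth $h$.

Fix $j\in\{1,\dots,d\}$ and a target $b$ owned by a node $v$ of depth $j$. Give odds $\lambda=2^{-j}$ to the voters at leaves in $v$'s subtree, who form a fraction $\alpha=2^{-j-1}$. Give odds $0$ to everyone else. Put $\eta=\alpha\lambda\le1/8$. Then
$$D=\frac{2+\eta}{\lambda\alpha^2}\le\frac3{\lambda\alpha^2}\le2^{3j+4}.$$

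For $c\ne b$, let $\rho(c)=\mathbb E_i[\lambda_i\mathbf 1\{c\succ_ib\}]$ and $z(c)=\rho(c)+2\eta^2\le2\eta$. Set $z(b)=1$, and support $\beta$ on the special voter of $b$. This is a witness, because $\mathbb E_i[\lambda_i\hat z_i(c)]\le\rho(c)+\eta\cdot2\eta$.

If $c$ is owned by a node of depth $h$ in $v$'s subtree, then $\rho(c)\le\lambda2^{-h-1}$. Otherwise $\rho(c)=0$. Averaging over the $2^jM$ targets at depth $j$ and applying Lemma 3.2(ii), we obtain an instance with
$$w(q)\le\frac1{2^jM}+2\eta^2+\lambda2^{-j}\sum_{h\ge j}2^{-h-1}x_h\le\lambda\alpha^2\Big(3\cdot2^{-j}+2\sum_{h\ge j}2^{j-h}x_h\Big).$$
Since $w(q)\ge1/(CD\psi(D))$,
$$\frac1{\psi(2^{3j+4})}\le3C\Big(3\cdot2^{-j}+2\sum_{h\ge j}2^{j-h}x_h\Big).$$
Summing over $j\le d$ and using $\sum_hx_h=1$ gives $\sum_{j=1}^d1/\psi(2^{3j+4})\le21C$. As $d$ is arbitrary and $\psi$ is nondecreasing, (ii) follows. ∎

## 5.3 Robustness to a Ban on Randomization

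A *$k$-shortlist rule* deterministically returns at most $k$ alternatives. We measure its distortion using the highest-welfare alternative on the list. The case $k=1$ is FPW's setting.

**Theorem 5.3.** *Let $k\ge1$ and $K=k+1$.*

(a) *There is an anonymous $k$-shortlist rule with distortion $O(K^9/(\gamma^4\epsilon))$ whenever at least $(1/K+\epsilon)n$ voters have level at least $\gamma$, for any $\epsilon,\gamma>0$. The other voters may cast arbitrary ballots.*

(b) *Let $K$ divide $n$, and let $m\ge K$ and $\epsilon\ge0$. If at most $(1/K+\epsilon)n$ voters have level $\gamma\in(0,1)$ and the rest have level $0$, then every anonymous $k$-shortlist rule has distortion at least $1+\frac{1-\gamma}{\gamma\epsilon}$. In particular, its distortion is infinite if $\epsilon=0$.*

For $k=1$, this improves FPW's dependence on $\epsilon$ from $1/\epsilon^2$ to the optimal $1/\epsilon$, at the price of a worse dependence on $\gamma$.

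The proof uses a consequence of (3). If $xn$ voters of level at least $\gamma$ have $\hat w_i(c)\ge t$, then $w(c)\ge x\lambda(t-w(c))_+$. Since $x\lambda/(1+x\lambda)\ge\gamma x$, this gives
$$w(c)\ge\gamma xt.\tag{6}$$

*Proof of (a).* Let $X$ be the set of voters of level at least $\gamma$. The rule has three steps, with all choices made lexicographically.

*Step 1: reduce to $64K$ alternatives.* By Jiang et al. [2020, Thm. 1], for every positive integer $L$ there is a set of at most $L$ alternatives such that each alternative is ranked above the whole set by fewer than $32n/L$ voters. Let $Z$ be such a set for $L=64K$.

At least $n/(2K)$ voters of $X$ rank some member of $Z$ weakly above $a^*$. By averaging and (6), some $e\in Z$ has $w(e)\ge\gamma/(128K^2)$.

*Step 2: reduce to $K$ finalists.* Restrict the ballots to $Z$. In round $r=1,\dots,|Z|$, while some alternative is in the top $r$ of more than $n/(K+1)$ remaining voters, make it a finalist and remove those voters. There are at most $K$ finalists.

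Put $\delta=1/(2K(K+1))$, so that $|X|\ge n/(K+1)+2\delta n$. Let $S$ be the set of $c\in Z$ that at least $\delta n/|Z|$ voters of $X$ rank weakly above $e$. Then $e\in S$. By (6), every member of $S$ has welfare at least $\gamma\delta w(e)/(64K)$.

All but at most $\delta n$ voters of $X$ rank only members of $S$ above $e$, and so have $e$ in their top $|S|$. At most $n/(K+1)$ of them remain after round $|S|$. Hence at least $\delta n$ of them were removed by then, at least $\delta n/K$ by a single finalist $c$. Each of these voters has $c$ in her top $|S|$, so she ranks $c$ weakly above some member of $S$. By (6),
$$w(c)\ge\frac{\gamma\delta}K\cdot\frac{\gamma\delta}{64K}\cdot\frac\gamma{128K^2}=\Omega(\gamma^3/K^8).$$

*Step 3: reduce to $k$.* If there are $K$ finalists, drop one that is the favorite finalist of at most $n/K$ of the $n$ voters. If $c$ survives, we are done. Otherwise, at least $\epsilon n$ voters of $X$ prefer some survivor to $c$, and at least $\epsilon n/k$ prefer the same one. By (6), that survivor has welfare at least $\gamma\epsilon w(c)/k$. ∎

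*Proof of (b).* Split the ballots into $K$ equal groups with distinct top choices. The rule omits one of these choices, say $b$. Assign the ballots so that at most $\epsilon n$ public-spirited voters lie outside $b$'s group. Support $\beta$ on that group, set $z(b)=1$, and set $z=\epsilon\lambda/(1+\epsilon\lambda)$ elsewhere. For $c\ne b$, the right side of (2) is at most $\epsilon\lambda(1-z(c))=z(c)$. Lemma 3.2(ii) completes the proof. ∎

# 6 DISCUSSION

An intervention that cultivates public spirit need not reach everyone, or even a majority. Raising any voter's level cannot worsen any rule's worst-case guarantee. Raising a constant fraction to a constant level gives constant distortion under a suitable rule. Breadth nevertheless matters more than intensity: in Theorem 3.1(c), the term $2/(\lambda\alpha^2)$ is halved by doubling the odds, and quartered by doubling the number of voters reached.

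The rule matters as well. By Theorem 5.3(b), an anonymous deterministic single-winner rule can have infinite distortion whenever the public-spirited voters are a minority. To benefit from them, a society must accept a lottery, whose guarantee holds in expectation, or a shortlist that needs further evaluation.

## 6.1 Future Work

**Exact values.** Theorem 3.1 does not determine $\mathrm{opt}_\infty$ exactly for every PS-vector. The first open case is that of part (c) when $1/\alpha$ is not an integer.

**Deterministic rules.** Theorem 5.3 is tight in $\epsilon$, but its bounds differ in $k$ and $\gamma$. Is there a deterministic counterpart of formula (1)?

**Strategic public-spirited voters.** Our guarantees require the public-spirited voters to rank sincerely. Whether a natural rule keeps these guarantees when they also strategize remains open.

# A THE BEST POSITIONAL SCORING RULE

A positional scoring rule gives $s_j$ points for position $j$ on a ballot and elects an alternative with the most points. FPW [Thm. 3.11] show that every such rule has distortion $\Omega(\sqrt m)$ for any fixed uniform level below 1. Inequality (6) yields a matching upper bound.

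**Theorem A.1.** *Let $h=\sqrt m$. If all voters have level at least $\gamma>0$, the rule with scores $s_j=h/(h+j)$ has distortion $O(\sqrt m/\gamma^2)$.*

*Proof.* Let $\delta=10^{-8}$, and suppose that the winner $a$ has $w(a)<\delta\gamma^2/h$. Let $H=\{c:w(c)\ge100\delta\gamma/h\}$ and $N=|H|$. Note that $a^*\in H$. Let $P_i$ and $Q_i$ be the positions of $a^*$ and $a$ on ballot $i$. Inequality (6) gives three facts.

1. At most 1% of voters rank $a$ weakly above a member of $H$.
2. Each $c$ is ranked weakly above $a^*$ by a fraction of at most $w(c)/\gamma$. So on average, a voter ranks at most $100\delta h$ non-members of $H$ above $a^*$.
3. A fraction of at most $\delta/h$ rank $a$ above $a^*$. As $a$ wins, $\mathbb E_i(s_{P_i}-s_{Q_i})_+\le\mathbb E_i(s_{Q_i}-s_{P_i})_+\le\delta/h$.

By Markov's inequality, at least 97% of voters are *typical*: they rank $a$ below all of $H$, rank at most $h$ non-members above $a^*$, and have $s_{P_i}-s_{Q_i}\le100\delta/h$.

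For a typical voter, $s_{P_i}-s_{P_i+1}\le100\delta/h$ implies $2(h+P_i)^2\ge10^6h^2$, so $P_i\ge700h$. Since $h+Q_i\le2h^2$, we also have $Q_i-P_i\le200\delta(h+P_i)\le P_i/1000$. As $N<Q_i$, she ranks at least $P_i-h\ge0.99N$ members of $H$ weakly above $a^*$.

It follows that at least $0.9N$ members of $H$ are ranked weakly above $a^*$ by at least half of the voters. By (6), each has welfare at least $\gamma/2$. By (6) again, a fraction of at most $2\delta/h$ of the voters rank $a$ weakly above any of them. Using $N\le h^2$, the average score of $a$ is at most
$$\frac h{0.9N}+\frac{2\delta}h\le\frac{1.2h}N.$$

On the other hand, a typical voter fills all but at most $h$ of her first $P_i$ positions with members of $H$. She therefore gives $H$ at least
$$\sum_{j=\lfloor h\rfloor+1}^{P_i}s_j\ \ge\ h\ln\frac{701h}{2h+1}\ >\ 5h$$
points. Some member of $H$ then has average score above $4h/N$, which contradicts the choice of $a$. ∎
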